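# Alternating least squares for non-negative tensor factorization can converge to a non-stationary value on an open set of data

Claude

*Autonomous unpublished manuscript*

**Abstract** Alternating non-negative least squares (ANLS) is a standard method for non-negative matrix and tensor factorization. For matrices, Liu, Li and Zheng showed that rescaling the factors guarantees a limit point, and that every limit point is stationary. We prove that for third-order tensors the stationarity guarantee fails with positive probability. For every rank $r\ge17$ and all dimensions at least $r-7$, we construct a nonempty open set of positive tensors and starting points on which exact cyclic ANLS behaves as follows. Every subproblem is strictly convex, the unscaled iterates tend to infinity, and the objective values converge to a number that is not the value of any stationary point. The fitted tensors converge, but their limit has no stationary factorization with any number of terms. Rescaling restores limit points, and none of them is stationary.

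**Keywords** Non-negative tensor factorization · Alternating non-negative least squares · Stationary point

## 1 Introduction

Non-negative tensor factorization extends non-negative matrix factorization to multiway data (Lim and Comon 2009; Kim et al. 2014). Let $A\in R^{n_1\times n_2\times n_3}$ be non-negative, and let $x=(W,H,G)$ consist of matrices with $n_1,n_2,n_3$ rows and $r$ columns. We call the outer products $Z_l=W_{\cdot l}\circ H_{\cdot l}\circ G_{\cdot l}$ the *terms* of $x$, and $X(x)=\sum_lZ_l$ the *fitted tensor*. The problem is

$$\min_x F(x)\equiv\tfrac12\|A-X(x)\|_F^2\quad s.t.\quad x\ge0. \tag{1}$$

Its stationary points are the solutions of

$$x\ge0,\qquad \nabla F(x)\ge0,\qquad \langle x,\nabla F(x)\rangle=0. \tag{2}$$

**Alternating non-negative least squares (ANLS).** Given $x^0\ge0$, step $t$ obtains $x^t$ from $x^{t-1}$ by minimizing $F$ exactly over $W\ge0$, $H\ge0$ or $G\ge0$, according as $t\equiv1,2,0\pmod 3$. These three steps form a sweep.

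For matrices there are two blocks, and every limit point is stationary (Grippo and Sciandrone 2000; Lin 2007). Liu et al. (2013) supplied the missing limit point by balancing the norms of the factors. Their theorem needs no assumption on the data or the starting point.

For three blocks, Powell (1973) constructed functions on which exact coordinate minimization cycles away from all stationary points. His functions are not of the form (1). The positive results assume uniqueness or strict convexity of the block problems beyond the points actually visited (Bertsekas 1999; Grippo and Sciandrone 2000), or uniform strong convexity (Xu and Yin 2013). Others change the subproblems by a proximal term (Bunker et al. 2013) or a shrinking radius (Lyu 2020). Lyu notes that ANLS itself lacks a general guarantee with more than two modes. For unconstrained alternating least squares, local convergence results were proved by Uschmajew (2012) and Hu et al. (2025). Under boundedness and a constant rank condition, Espig et al. (2015) showed that every limit of the fitted tensors has at least one stationary factorization.

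One might therefore hope that rescaled ANLS is sound for almost all data, or for almost all starting points, or at least in the weak sense of Espig et al. In this paper we refute all three statements with one construction. For $r\ge17$ and $n_1,n_2,n_3\ge r-7$, there is a nonempty open set of pairs $(A,x^0)$ on which all subproblems are strictly convex and $\lim F(x^t)$ is not the value of any stationary point (Theorem 1).

As in Powell's examples, the iterates keep moving along directions that become flat in the limit. The new difficulty is to make this survive every small perturbation of the data. We use three groups of terms that compete for one entry of the tensor. Each group is stationary only when it holds about one unit of that entry, and only $5/2$ units are available. ANLS tests each group in just one of its three steps, so the groups can pass two units around and never fail a test.

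We use the following notation. A position $ijk$ in a tensor is a *cell*, $e_i$ is a unit vector, and $\mathbf 1$ is the all-ones tensor. In a given step, the *profile* of a term is the outer product of its two vectors that are not being updated. The profiles are the columns of the Khatri–Rao matrix of the subproblem.

Section 2 adapts the rescaling to tensors, and Sect. 3 gives the construction. We study its subproblems in Sect. 4 and the iteration in Sect. 5. Section 6 treats stationarity and proves the main theorem. Section 7 concludes.

## 2 The modified strategy

The strategy of Liu et al. (2013) has the following form for tensors.

**Strategy I** After each step, rescale the three vectors of every nonzero term $Z_l$ so that each has 2-norm $\|Z_l\|_F^{1/3}$. If $Z_l=0$, set its three vectors to zero.

**Lemma 1** *With Strategy I, the iterates are bounded. If the profiles in a step are linearly independent, then the subproblem is strictly convex, and its solution is locally continuous in the data and the current point. In that case the new terms are unaffected by positive rescalings of the current vectors.*

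*Proof* The first claim follows as in Liu et al. (2013). Optimality in a block gives $\langle A-X,X\rangle=0$, so non-negativity gives $\sum_l\|Z_l\|_F^2\le\|X\|_F^2\le\|A\|_F^2$.

The Hessian for each row of the updated factor is the Gram matrix of the profiles. If it is positive definite, strict convexity and continuity follow. Rescaling a profile only rescales the corresponding unknowns inversely. □

It therefore suffices to follow the terms.

## 3 Construction

Fix $r\ge17$ and $n_1,n_2,n_3\ge r-7$. In each mode, label ten indices

$$0,\ a,\ a',\ b,\ b',\ c,\ c',\ d,\ +1,\ -1 .$$

The indices $\pm1$ are *heavy*. All others, including the unlabelled ones, are *light*. Let $\omega_i=1$ for heavy $i$ and $\omega_i=\eta$ for light $i$. For $\eta>0$, put $A_{ijk}=\sqrt{\omega_i\omega_j\omega_k}\,T_{ijk}$ and divide row $i$ of each factor by $\sqrt{\omega_i}$. Then the objective of (1) becomes

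$$F=\tfrac12\sum_{ijk}\omega_i\omega_j\omega_kR_{ijk}^2,\qquad R=T-X. \tag{3}$$

This change of variables preserves ANLS and stationarity. We use it from now on, with parameter $\pi=(T,\eta)$.

**The terms.** There is one *background* term, with reference value $\mathbf 1$, and one *hub*, with reference value $\frac12e_0\circ e_0\circ e_0$. There are $r-17$ *extra* terms, with reference values $e_i\circ e_i\circ e_i$ for distinct unlabelled indices $i$.

The other fifteen terms form three *groups* of five. Group $\nu$ regards modes $\nu,\nu+1,\nu+2$ (mod 3) as its rows, columns and slices, and we write its cells in this local order. Thus each group sees ANLS as a repeated sequence of a *row step*, a *column step* and a *slice step*.

Each group has three *lines*, with reference values

$$\begin{aligned}
L_1&=(e_0+2e_{a'})\circ e_0\circ e_c,\\
L_2&=e_a\circ(401e_b+400e_0+20e_{b'})\circ e_c,\\
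L_3&=e_0\circ e_b\circ(e_0+e_c+2e_{c'}).
\end{aligned}$$

The row, column and slice steps are called the *own steps* of $L_1$, $L_2$ and $L_3$, respectively.

Each group also has two *movers*. We display their entries in slice $0$, with rows $(0,a)$ and columns $(0,b)$. Their intended motion is

$$\begin{array}{lcc}
\text{before the row step:}&\begin{pmatrix}0&0\\0&m_1\end{pmatrix}&\begin{pmatrix}\alpha\beta/m_2&\alpha\\ \beta&m_2\end{pmatrix}\\[3mm]
\text{after the row step:}&\begin{pmatrix}0&\alpha\\0&m_1\end{pmatrix}&\begin{pmatrix}0&0\\ \beta&m_2\end{pmatrix}\\[3mm]
\text{after the column step:}&\begin{pmatrix}\alpha\beta/m_1&\alpha\\ \beta&m_1\end{pmatrix}&\begin{pmatrix}0&0\\0&m_2\end{pmatrix}.
\end{array} \tag{4}$$

The slice step keeps these matrices, and the motion then repeats with the movers exchanged. The reference values are $\alpha=\beta=m_1=m_2=1$.

This defines a reference sequence of period six steps. At each time exactly two groups cover the cell $000$. The sum $Y^\circ$ of all terms other than the background is constant in time, and

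$$Y^\circ_{000}=\tfrac52,\qquad Y^\circ_{ab0}=Y^\circ_{0b0}=2,\qquad Y^\circ_{a00}=Y^\circ_{00c}=1. \tag{5}$$

Let $\Omega$ be the support of $Y^\circ$. It consists of $000$, the cells of the extra terms, and ten cells for each group:

$$ab0,\ \ a00,\ \ 0b0,\ \ 00c,\ \ a'0c,\ \ abc,\ \ a0c,\ \ ab'c,\ \ 0bc,\ \ 0bc'. \tag{6}$$

In a given mode, each index other than $0$ is used by at most one group.

**The data.** The reference parameter is $\pi^\circ=(T^\circ,0)$. On cells with at most one heavy index, put $T^\circ=\mathbf 1+Y^\circ+R^\circ$. Here $R^\circ=0$ on $\Omega$, and $R^\circ=-\frac12$ elsewhere, except that for each group

$$R^\circ_{a0d}=10^{-2},\qquad R^\circ_{00d}=-10^{-2},\qquad R^\circ_{abd}=R^\circ_{0bd}=R^\circ_{b0d}=R^\circ_{c0d}=-10^{-4}. \tag{7}$$

On a cell with three heavy indices $s,s',s''$, put $T^\circ=1+(ss'+s's''+s''s)/6$. On a cell with two heavy indices $s,s'$ and one light index $i$, put $T^\circ=1+p_i(s+s')/420$, where

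$$p_0=\tfrac{17}2,\qquad p_a=100,\qquad p_c=-20,\qquad p_i=0\ \text{ otherwise}. \tag{8}$$

All entries of $T^\circ$ are positive.

**The restricted iteration.** In each step, an entry of the updated factor is *free* if it is positive after that step in the reference sequence. We add one free entry in each slice step: entry $c$ of the mover that occupies only the cell $ab0$. This mover then has the form $M\circ(e_0+\varepsilon e_c)$ until the next slice step of its group. We call $\varepsilon$ the *flag* of the group. Its reference value is zero. In (4), the flagged mover is the left one.

For a step that updates $W$, define

$$D_{il}=\sum_{jk}\omega_j\omega_kR_{ijk}H_{jl}G_{kl}\ \text{ for the background},\qquad D_{il}=\sum_{jk}R_{ijk}H_{jl}G_{kl}\ \text{ for the other terms},$$

and similarly in the other modes. The other terms have only light indices. Hence, for $\eta>0$, the derivative $\partial F/\partial W_{il}$ is a negative multiple of $D_{il}$.

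A *restricted step* sets the non-free entries to zero and solves the linear equations $D_{il}=0$ for the free ones. A *state* is a list of terms with the prescribed supports, where flags of either sign are allowed. Near each reference state, the states form a smooth manifold. Restricted steps commute with rescaling, so they act on states.

## 4 Subproblems

In this section and the next, $\pi$ is near $\pi^\circ$ with $\eta\ge0$, and states are near the reference sequence.

**Lemma 2** *Each restricted step is well defined and smooth in the state and in $\pi$, including at $\eta=0$ and at zero flags. If the flags are nonzero, all $r$ profiles are linearly independent.*

*Proof* Only the background has heavy indices, and each extra term has an index that no other remaining term uses. The profile of the hub is supported at position $00$. Discard this position. Profiles from different groups then have disjoint supports.

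In each list below, every profile is nonzero at the indicated position and all later profiles vanish there, provided $\varepsilon\ne0$.

- Row step: $L_3$ at $bc'$, $L_2$ at $b'c$, $L_1$ at $0c$, the flagged mover at $bc$, the other mover at $b0$.
- Column step: $L_3$ at $0c'$, $L_1$ at $a'c$, the flagged mover at $0c$, $L_2$ at $ac$, the other mover at $a0$.
- Slice step: $L_1$ at $a'0$, $L_2$ at $ab'$, the four-cell mover at $a0$, the other mover at $ab$, $L_3$ at $0b$.

This proves the second claim.

Now let the flags vanish. The third list is unaffected. In a row or column step, the three lines and either one of the movers remain independent. The two movers are not proportional, but become proportional when position $00$ is discarded. At index $0$, only one of them is free. At any other index the hub is not free, and at most one group has free entries. Hence, at every index, the profiles of the free entries are independent.

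At $\eta=0$, the background equation involves only heavy $j,k$, so it determines the background entry by itself. The remaining equations have a nonsingular Gram matrix. The system is therefore nonsingular at the reference, and smoothness follows. □

At $\pi^\circ$ the background evolves independently of the other terms. Normalize its two fixed vectors to have heavy entries $1\pm\xi'$ and $1\pm\xi''$. The updated vector has heavy and light entries

$$\frac{1+\big(\xi'\xi''\pm(\xi'+\xi'')\big)/6}{(1+\xi'^2)(1+\xi''^2)}\qquad\text{and}\qquad\frac{1+p_i(\xi'+\xi'')/420}{(1+\xi'^2)(1+\xi''^2)}.$$

To first order, the vector produced in step $t$ thus has entries

$$1\pm\xi_t\quad\text{and}\quad1+\frac{p_i\xi_t}{70},\qquad\text{where }\ \xi_t=\frac{\xi_{t-1}+\xi_{t-2}}6. \tag{9}$$

The characteristic roots are $\frac12$ and $-\frac13$. So the derivative of a background sweep at $\mathbf 1$ has simple eigenvalues $\frac18$ and $-\frac1{27}$, and its other eigenvalues are zero.

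**Lemma 3** *There is a positive rank-one tensor $\Theta(\pi)$, smooth in $\pi$ and equal to $\mathbf 1$ at $\pi^\circ$, with the following property. Say that a state is* at rest *if its background is $\Theta(\pi)$, its flags vanish, and $R=0$ on $\Omega$. At rest, the background equations hold in all three modes. Restricted steps take states at rest to states at rest according to (4), and six steps fix every state at rest.*

*Proof* Iterate the background equations alone for a rank-one tensor $\Theta$, with $R=T-\Theta$ outside $\Omega$ and $R=0$ on $\Omega$. At $\pi^\circ$ this is the iteration just computed. The implicit function theorem gives a locally unique fixed point $\Theta(\pi)$ of a sweep.

For $\eta>0$, each step of this iteration minimizes the weighted error outside $\Omega$, which is strictly convex in the updated vector. A fixed point of the sweep is therefore fixed by each step. By continuity this also holds at $\eta=0$.

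Given a state at rest, keep the background, the lines and the extra terms. Change the movers as in (4), and let the hub absorb the change at $000$. This alters only the factor being updated, respects the free entries, and leaves $R$ unchanged. For every free entry outside the background, $D_{il}$ involves only cells of $\Omega$. All restricted equations hold, so this is the restricted step by Lemma 2. The motion (4) closes after two sweeps. □

We next determine when the restricted step is the true one.

**Lemma 4** *Let $\eta>0$. Suppose that all flags are positive before and after a restricted step, and that afterwards each group satisfies*

$$\begin{array}{ll}
R_{0bc}>0,\quad R_{abc}<0,\quad R_{a0c}<0&\text{if it made a row step},\\
R_{00c}>0,\quad R_{0bc}>0&\text{if it made a column step},\\
R_{00c}+(w_a/w_0)R_{a0c}<0,\quad R_{00c}<0&\text{if it made a slice step},
\end{array} \tag{10}$$

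*where $w$ is the row-mode vector of its four-cell mover. Then the restricted step is the unique ANLS step, and $F$ has a strictly positive partial derivative at every non-free entry of the updated factor.*

*Proof* The free entries are positive: the flags by assumption, and the others by continuity. By Lemmas 1 and 2, it remains to show $D_{il}<0$ for the non-free entries.

First suppose that, at the reference, the sum $D_{il}$ involves a cell outside $\Omega$. All its cells have at most one heavy index. Among such cells outside $\Omega$, the residual $R^\circ$ is negative except at $a0d$. That cell occurs only for entry $d$ of the four-cell mover and of $L_2$. By (7), these two sums are $-2\cdot10^{-4}$ and $-0.0401+4-10$. So $D_{il}<0$ at the reference, and hence nearby.

We now read off from (6) the non-free entries whose sums involve only $\Omega$. The hub can be displaced within $\Omega$ only to $a00$, $0b0$ or $00c$. The cell $ab0$ of a mover can be displaced only to $0b0$, $a00$ or $abc$. In a step other than its own, displacing a line takes its primed cell out of $\Omega$. In the own steps, the only further cell available is $a0c$, for $L_1$. This leaves seven entries per group. We treat them using $R_{000}=0$, which is the equation of the hub.

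*Row step.* Let $h$ be the column-mode vector of the unflagged mover. The equations of the movers give

$$R_{0b0}=-\varepsilon R_{0bc},\qquad R_{ab0}=-\varepsilon R_{abc},\qquad R_{a00}=(h_b/h_0)\,\varepsilon R_{abc}. \tag{11}$$

The entries to check are entry $0$ of the unflagged mover, entry $a$ of the hub, and entry $a$ of $L_1$. Their sums have the signs of $R_{0b0}$, $R_{a00}$ and $R_{a0c}$. These are negative by (10) and (11).

*Column step.* The equations of $L_2$ give $R_{a0c}=R_{abc}=0$. If $w$ is the row-mode vector of the flagged mover, the equations of the movers give

$$R_{ab0}=0,\qquad R_{a00}=-(w_0/w_a)\,\varepsilon R_{00c},\qquad R_{0b0}=-\varepsilon R_{0bc}. \tag{12}$$

The entries to check are entry $0$ of the unflagged mover and entry $b$ of the hub. Their sums have the signs of $R_{a00}$ and $R_{0b0}$, which are negative.

*Slice step.* The equations of the movers and of $L_3$ give

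$$R_{ab0}=R_{0b0}=R_{a00}=R_{abc}=R_{0bc}=0. \tag{13}$$

The entries to check are entry $c$ of the four-cell mover and entry $c$ of the hub. Their sums are positive multiples of the last two quantities in (10). □

## 5 Convergence analysis

We use coordinates $(y,z)$ on the states at times divisible by six. For each group, $y$ lists the value of one designated mover at $ab0$ and the value of $L_3$ at $0b0$. The vector $z$ lists the deviation of the background from $\Theta(\pi)$ in a fixed chart, the residuals on $\Omega$, and the flags. These data smoothly determine the movers, then the lines, and then the hub and the extra terms. So they are coordinates, and a state is at rest exactly when $z=0$.

Let $(y,z)\mapsto(y',z')$ be the map given by six restricted steps. It fixes every $(y,0)$. Let $J=\partial z'/\partial z$ at the reference $(\pi^\circ,y^\circ,0)$.

**Lemma 5** *The number $\lambda=2^{-6}$ is an algebraically simple eigenvalue of $J$, and the other eigenvalues are $3^{-6}$ and $0$. There is an eigenvector $v$ for $\lambda$ along which, at all times, the flags have positive derivatives and the quantities in (10) have derivatives of the required strict signs.*

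*Proof* Dots denote derivatives along the linearized iteration. After each step, $\dot R$ vanishes at $000$ and at the extra cells. It also vanishes at $ab0$, $a00$ and $0b0$ by (11)–(13), since $\varepsilon$ and $R|_\Omega$ both vanish at the reference.

Each remaining cell of $\Omega$ lies on exactly one line. In its own step, a line makes the residual on its cells zero. In the other steps it is only rescaled. Its equation then says that $\dot R$ on these cells is updated as follows: add the decrease of the background, add the decrease of the contribution of the flags, and project onto the orthogonal complement of the line's reference values. These values are $(1,2)$ for $L_1$ and $L_3$, and $(401,400,20)$ for $L_2$. In such a step, the decrease of the background is the same on all cells of the line.

By (4), the flagged mover contributes $\dot\varepsilon$ to $abc$ after the slice step. It contributes $\dot\varepsilon$ to $abc$ and $0bc$ after the row step, and to $abc$, $0bc$, $a0c$ and $00c$ after the column step.

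Consider a slice step that follows a column step. Let the background decrease by $\gamma$ in slice $c$, and let $\dot\varepsilon$ and $\dot\varepsilon_+$ be the old and new flags. On the cells $(abc,a0c,ab'c)$,

$$\dot R=(\gamma+\dot\varepsilon-\dot\varepsilon_+,\ \gamma+\dot\varepsilon,\ \gamma)-\mu\,(401,400,20)$$

for some $\mu$. The equations are $\dot R_{abc}=0$ and $400\dot R_{a0c}+20\dot R_{ab'c}=0$. Since $400^2+20^2=400\cdot401$, they give

$$401\mu=\gamma+\dot\varepsilon+\frac{\gamma}{20},\qquad \dot\varepsilon_+=-\frac{\gamma}{20}. \tag{14}$$

If the background is unperturbed, (14) shows that the flags vanish after finitely many steps. Each line then removes its residual in its next own step, and the residual stays zero. Thus $J$ is block triangular, with the background block and a nilpotent block. The eigenvalues follow from (9).

Choose $v$ so that $\xi_t$ is a positive multiple of $2^{-t}$, and put $\sigma_t=\xi_t/10$. By (9), step $t$ lowers the light entry $i$ of the updated background vector by $p_i(\xi_{t-3}-\xi_t)/70=p_i\sigma_t$.

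The quantities to be computed depend only on the $z$-part of the perturbation, because they vanish at rest. They are therefore multiplied by $\lambda$ every six steps, and it suffices to find their signs at late times. Take five consecutive steps of a group, of types slice, row, column, slice, row. Normalize their values of $\sigma_t$ to $8,4,2,1,\frac12$. By (8) and (14), the two slice steps produce flags $8$ and $1$.

The projection of $(q,q')$ onto $(1,2)^\perp$ has first entry $\frac25(2q-q')$. We now take the lines in turn.

*The line $L_3$.* Its residual is zero after the first slice step. The row step adds $(34-8,\,34)$, so $\dot R_{0bc}=\frac{36}5>0$. The column step adds nothing, so this value persists.

*The line $L_1$.* Its residual is zero after the first row step. The column step adds $(17-8,\,17)$, so $\dot R_{00c}=\frac25>0$. The slice step adds $(-20+8,\,-20)$, so $\dot R_{00c}=-\frac65<0$.

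*The line $L_2$.* In the second slice step, $\gamma=-20$ and $\dot\varepsilon=8$. Hence $\mu=-\frac{13}{401}$ and $\dot R_{a0c}=\frac{388}{401}$. As $w_a=w_0$ at the reference, the mixed quantity in (10) has derivative $-\frac65+\frac{388}{401}<0$. The last row step adds $(50,50,50)$, which gives

$$\dot R_{abc}=-\frac{50\cdot8020}{321201}<0,\qquad \dot R_{a0c}=\frac{388}{401}-\frac{50\cdot7199}{321201}<0 .$$

This covers all of (10). □

**Lemma 6** *There are $\eta>0$ and a nonempty open set of positive pairs $(T,x^0)$, with $\pi$ as close to $\pi^\circ$ as we wish, on which ANLS has the following properties. All subproblems are strictly convex. The terms converge geometrically to a periodic sequence of states at rest. Without rescaling, $\|W^t\|_F\to\infty$ geometrically.*

*Proof* Write $z=\zeta v+u$, with $u$ in the complementary invariant subspace of $J$. Choose a norm on that subspace with $|Ju|\le\frac\lambda4|u|$, and put $|z|=|\zeta|+|u|$. For $0<\kappa\le1$, let

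$$K=\{z:\ \zeta>0,\ |u|<\kappa\zeta\}.$$

The hypotheses of Lemma 4 during six steps are finitely many inequalities $f(\pi,y,z)>0$. Each $f$ is smooth, vanishes at $z=0$ by Lemma 3, and has a positive derivative along $v$ at the reference by Lemma 5. So we can choose $\kappa$ and a neighbourhood $\mathcal N$ of the reference in which they all hold whenever $z\in K$. For such states and $\eta>0$, the six restricted steps are ANLS steps.

Since every $(y,0)$ is fixed, we may shrink $\mathcal N$ so that, for some $C\ge1$,

$$|z'-Jz|\le\frac{\lambda\kappa}8|z|,\qquad |y'-y|\le C|z|.$$

For $z\in K$ we have $|z|\le2\zeta$, and hence $\zeta'\ge\frac34\lambda\zeta$ and $|u'|\le\frac12\lambda\kappa\zeta$. Therefore

$$z'\in K,\qquad |z'|\le\tfrac12|z|. \tag{15}$$

Next, fix a small $\tau>0$. Let $y^1$ differ from $y^\circ$ only in that the line $L_3$ of group 1 has value $1-\tau$ at $0b0$. At $(\pi^\circ,y^1,0)$, this group has $\alpha=1+\tau$ in (4). Each update of $W$ then raises the hub from $\frac12-\tau$ to $\frac12$. So six steps multiply the hub's column of $W$ by $(1-2\tau)^{-2}$.

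Choose $\rho>0$ so small that

$$\mathcal O=\{(\pi,y,z):\ \eta>0,\ z\in K,\ |\pi-\pi^\circ|+|y-y^1|+2C|z|<\rho\}$$

has its closure in $\mathcal N$, and this multiplier exceeds $1+\tau$ on $\mathcal O$. By (15) and the bound on $y'-y$, the nonempty open set $\mathcal O$ is invariant. Along each orbit in it, $z\to0$ and $y$ converges, both geometrically. All the claimed properties therefore hold from states in $\mathcal O$.

It remains to pass to positive starting points. Fix a point of $\mathcal O$, keep its $\eta$, and represent its state by factors $x$. By Lemmas 1 and 2, the first six ANLS steps are strictly convex and depend continuously on all entries of the data and the starting point near $(T,x)$. The strictly positive derivatives in Lemma 4 persist, so these steps still set all non-free entries to zero. After six steps, every nearby non-negative starting point, with any nearby data, therefore has the prescribed supports and lies in $\mathcal O$. The positive pairs in this neighbourhood form the required open set. □

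On this set the fitted tensors converge to a tensor that depends only on the data:

$$X^*(T)=\Theta+Y,\qquad \Theta=\Theta(\pi),\qquad Y=(T-\Theta)|_\Omega. \tag{16}$$

## 6 Stationarity of the limit

We must now exclude every stationary factorization of $X^*$, including those far from the iterates. Keep $\eta$ fixed and use the weighted inner product in (3). Let $R^\Omega$ be the space of tensors supported in $\Omega$. For a positive rank-one tensor $\Theta$, let $S_\Theta$ be the tangent space at $\Theta$ to the rank-one tensors, and put $U_\Theta=S_\Theta+R^\Omega$. By Lemma 3,

$$T-X^*(T)\perp U_{\Theta(\pi)} .$$

**Lemma 7** *The sum $S_\Theta+R^\Omega$ is direct, and every rank-one tensor in it lies in $S_\Theta$ or in $R^\Omega$.*

*Proof* Dividing entrywise by $\Theta$, we may assume $\Theta=\mathbf 1$. Then $S_\Theta$ consists of the additive tensors, that is, sums of three functions of one index each. Write $*$ for the index $+1$, which occurs in no cell of $\Omega$. An additive tensor is determined by its cells with at least two indices $*$. Hence the sum is direct.

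Let $Z=w\circ h\circ g$ agree with an additive tensor $Z'$ outside $\Omega$. Put $\tilde w_i=w_i-w_*$, and define $\tilde h,\tilde g$ likewise. Taking second differences on the three planes through the cell $***$ gives

$$g_*\,\tilde w\circ\tilde h=0,\qquad w_*\,\tilde h\circ\tilde g=0,\qquad h_*\,\tilde w\circ\tilde g=0 .$$

Expanding $Z$ now shows that $Z=Z'+\tilde w\circ\tilde h\circ\tilde g$. If the last tensor is zero, then $Z\in S_\Theta$. Otherwise $w_*=h_*=g_*=0$, so $Z'=0$ and $Z\in R^\Omega$. □

We use two standard tools. The first is parametric transversality (Guillemin and Pollack 1974): if $0$ is a regular value of a smooth function $f(Z,R)$, then it is a regular value of $f(\cdot,R)$ for almost every $R$.

The second is elementary semi-algebraic geometry (van den Dries 1998). Projections of semi-algebraic sets are semi-algebraic. A semi-algebraic set with empty interior is nowhere dense. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic map on an open set is $C^1$ on a dense open subset.

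**Lemma 8** *There is a nowhere dense set $B$ with the following property. If $\pi$ is close enough to $\pi^\circ$ and $T\notin B$, then no stationary point, with any number of terms, has fitted tensor $X^*(T)$. The required closeness does not depend on the fixed $\eta$.*

*Proof* Call a nonzero non-negative rank-one tensor $Z$ *critical for $R$* if $R$ is orthogonal to the tangent space at $Z$ to the rank-one tensors with the same support. That space contains $Z$, so $\langle R,Z\rangle=0$. By (2), every nonzero term of a stationary point is critical for its residual.

Fix $\Theta$ and a support. Consider $f(Z,R)=\langle R,Z\rangle$, where $R\in U_\Theta^\perp$ and $Z\notin U_\Theta$ is a non-negative rank-one tensor with that support. Its derivative in $R$ never vanishes. There are finitely many supports, so transversality shows that, for almost every $R\in U_\Theta^\perp$, all tensors critical for $R$ lie in $U_\Theta$. This is the usual proof of Bertini's theorem.

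By Lemma 7, the triples $(\Theta,Y,R)$ with $Y\in R^\Omega$ and $R\in U_\Theta^\perp$ form a manifold of dimension $n_1n_2n_3$. The exceptional triples form a semi-algebraic subset, which has measure zero by Fubini's theorem. Let $B$ be its image under $(\Theta,Y,R)\mapsto\Theta+Y+R$. Then $B$ is semi-algebraic and has measure zero, so it is nowhere dense.

Let $T\notin B$, and suppose that a stationary point has the fitted tensor (16). Put $R=T-X^*$. All terms lie in $U_\Theta$, and $\Theta\in S_\Theta$. By Lemma 7, the terms supported in $\Omega$ add up to exactly $Y$.

Fix a group. Among the terms supported in $\Omega$, take those that are positive at its cell $a00$, and let $V$ be their sum. Then $0\le V\le Y$ and $V_{a00}=Y_{a00}$. By (6), each such term $w\circ h\circ g$ has $h$ supported in $\{0,b\}$. Its support in slice $0$ therefore lies in

$$000,\quad a00,\quad ab0,\quad 0b0,\quad b00,\quad c00,$$

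where the last two are the cells $0b0$ and $00c$ of the other groups.

Stationarity at the entry $g_d$ gives $\sum_{ij}R_{ijd}w_ih_j\le0$, since all the indices involved are light. Multiplying by $g_0$ and summing over these terms gives $\sum_{ij}R_{ijd}V_{ij0}\le0$. Hence

$$V_{000}\ \ge\ \frac1{|R_{00d}|}\Big(R_{a0d}Y_{a00}-\sum_{ij\in\{ab,\,0b,\,b0,\,c0\}}|R_{ijd}|\,Y_{ij0}\Big).$$

By (5) and (7), the right side equals $1-7/100$ at $\pi^\circ$. Near $\pi^\circ$ it exceeds $0.9$, while $Y_{000}<2.7$.

No term is counted for two groups. Indeed, a rank-one tensor that is positive at $a00$ and $0a0$ is positive at $aa0\notin\Omega$, and the other pairs follow by cyclic symmetry. Adding the three bounds gives $Y_{000}>2.7$, a contradiction. □

We can now prove the main result.

**Theorem 1** *Let $r\ge17$ and $n_1,n_2,n_3\ge r-7$. There is a nonempty open set of pairs $(A,x^0)$, with all entries positive, on which exact cyclic ANLS for (1) has the following properties.*

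1. *Every subproblem is strictly convex, so the iterates do not depend on the choice of exact solver.*
2. *Without rescaling, $\|x^t\|\to\infty$ geometrically, so there is no limit point.*
3. *With Strategy I, the iterates are bounded. With or without it, the terms converge geometrically to a sequence of nonzero terms with period six steps, and the fitted tensors converge to a tensor $X^*$.*
4. *No stationary point of (1), with $r$ or any other number of terms, has objective value $\lim_tF(x^t)$. In particular, $X^*$ has no stationary factorization, and no rescaling of the iterates has a stationary limit point.*

*Proof* Properties 1–3 hold on the open set of Lemma 6, by that lemma and Lemma 1. Shrink this set so that $T$ lies in an open ball on which Lemma 8 applies. The limit value is

$$F^*(T)=\tfrac12\sum_{ijk\notin\Omega}\omega_i\omega_j\omega_k\big(T_{ijk}-\Theta(\pi)_{ijk}\big)^2 .$$

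It is semi-algebraic in $T$, because $\Theta(\pi)$ is the locally unique fixed point of a rational map. Since the background equations hold at $\Theta(\pi)$, the gradient of $F^*$ in the weighted inner product is $T-X^*(T)$.

For a given residual, (2) is a separate condition on each term, unchanged by positive scaling. By Carathéodory's theorem, and by adding zero columns, every stationary point can be replaced by one with exactly $n_1n_2n_3$ terms and the same fitted tensor. Let $E$ be the set of $T$ in the ball for which such a stationary point has value $F^*(T)$. This set is semi-algebraic.

Suppose that $E$ has an interior point. Then on some nonempty open set there is a $C^1$ selection $x(T)$ of these stationary points with a constant zero pattern. By (2), the derivative of $F$ in each positive entry vanishes. So the gradient of $T\mapsto F(x(T))$ is $T-X(x(T))$. This function equals $F^*(T)$, and hence $X(x(T))=X^*(T)$ on an open set. This contradicts Lemma 8.

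Thus $E$ is nowhere dense. Removing the pairs with $T$ in the closure of $E$ leaves a nonempty open set on which property 4 also holds. The change of variables in Sect. 3 carries it to an open set of pairs $(A,x^0)$. □

**Corollary 1** *Let $r,n_1,n_2,n_3$ be as in Theorem 1, and let the entries of $A$ and $x^0$ be absolute values of independent standard normal variables. With positive probability, ANLS with Strategy I has no stationary limit point and satisfies $\liminf_t\|\min\{\nabla F(x^t),0\}\|>0$.*

*Proof* The density is positive on the open set of Theorem 1. At every time, one group has just made its row step. For entry $d$ of the slice-mode vector of its unflagged mover, the sum $D_{il}$ equals $10^{-2}-10^{-4}>0$ at the reference. So the corresponding derivative of $F$ is negative at each of the finitely many limit points. □

**Remark 1** The flags tend to zero, so strict convexity holds at every iterate and is lost in the limit. This is why the positive results cited in Sect. 1 do not apply.

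## 7 Conclusions

For matrices, balancing the factors is enough to make ANLS approach stationary points. For third-order tensors with $r\ge17$ and dimensions at least $r-7$, it is not, even for random data, a random start and uniquely solvable subproblems. The limit value itself can be non-stationary, so refactoring the limit tensor cannot repair it. A general guarantee requires a further assumption or a change to the iteration, such as a proximal term.

The result concerns exact arithmetic. We give no lower bound on the probability in Corollary 1, which may be very small, and we do not claim that $17$ is the least possible rank.
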